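\documentclass[onecolumn,letter]{IEEEtran}
\usepackage{amsmath,amssymb}

\def\rE{{\rm E}}
\def\FF{\mathbb F}
\newcommand{\Tr}{{\rm Tr}\,}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\newtheorem{Lmm}{Lemma}
\newtheorem{Thm}{Theorem}
\newtheorem{Dfn}{Definition}
\newtheorem{Crl}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Security of dual universal hash functions from a pinching argument}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Tsurumaru and Hayashi that $\varepsilon$-almost dual universal$_2$ linear hash functions over $\FF_2$ can be used for privacy amplification against a quantum eavesdropper.
We first observe that hashing by a linear code acts in the phase basis as the pinching onto the cosets of the dual code.
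The actual and the ideal states are thus two pinchings of one matrix, and we compare them by the Cauchy-Schwarz inequality.
This yields the generalized hashing lemma.
It also yields the bounds on the trace distance and the Holevo information, both for the BB84 protocol over an arbitrary $n$-qubit channel, in terms of its phase error distribution, and for the Pauli wire-tap channel with i.i.d.\ phase errors.
We use no quantum error correcting code, no virtual protocol, and no reduction to Pauli channels.

All these bounds hold for families of code pairs, and the constant $2\sqrt2$ of the original trace distance bounds becomes $1+\sqrt2$.
When the dimension of the code varies within the family, the $L_2$ form of the hashing lemma carries a weight, which we show cannot be dropped.
\end{abstract}

\section{Introduction}

Privacy amplification turns a partially leaked bit string into a shorter string that is almost independent of the eavesdropper.
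The standard tool for this task is a universal$_2$ family of hash functions \cite{CW79}, which works against classical \cite{BBCM} and quantum \cite{Renner} side information.
Tsurumaru and Hayashi \cite{TH} showed that, for linear hash functions, it suffices to control the probability that a given vector is orthogonal to the kernel.
They called such families $\varepsilon$-almost {\it dual} universal$_2$.
This class has since been used in the finite-length analysis of quantum key distribution (QKD) \cite{HT12} and in the construction of hash functions with short seeds \cite{HT16}.

The main result of \cite{TH} is the security of this class, and it is obtained there by two separate approaches.
The $\delta$-biased approach derives a hashing lemma from the results of Dodis and Smith \cite{DS05} and of Fehr and Schaffner \cite{FS08}.
The phase error correction approach gives sharper bounds for QKD and for the wire-tap channel, and it allows the error correcting code to be random as well.
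It is also much longer.
One replaces the channel by a Pauli channel, interprets the protocol as a Calderbank-Shor-Steane (CSS) code \cite{SP00}, invokes inequalities that bound the leaked information by the failure probability of phase error correction \cite{H06,H07}, and evaluates this probability by two coding theorems.
Later works \cite{Renes,T20,T22} relate the two approaches through a duality between privacy amplification and error correction.

In this paper, we derive the bounds of both approaches from one observation.
To hash by a code $C$ is to average over the shifts by its codewords.
In the phase basis, this average deletes the matrix blocks $(x,y)$ with $x+y\notin C^\perp$ and leaves the others unchanged.
The hashing lemma follows by summing the squared norms of the blocks.
The sharper bounds follow from two applications of the Cauchy-Schwarz inequality and a union bound.

The only facts on matrices that we quote are H\"older's inequality for the Schatten norms, the operator monotonicity of the logarithm \cite{Bhatia}, and the fact that a quantum channel increases neither the trace distance nor the relative entropy \cite{Lindblad}.
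The last one is not needed for Pauli channels (Remark \ref{rem:pauli}).

The paper is organized in the following way.
Section \ref{s2} reviews dual universality and states the main theorem.
In Section \ref{s3}, we write privacy amplification as a pinching and prove the hashing lemma.
In Section \ref{s4}, which is the core of the proof, we compare the two pinchings.
Sections \ref{s5} and \ref{s6} apply this comparison to QKD and to the wire-tap channel.
Finally, in Section \ref{s7}, we compare our proof with the existing ones and indicate the origin of each ingredient.

\section{Dual universality of a code pair family}\label{s2}

All Hilbert spaces are finite dimensional, and logarithms are to base two.
We write $h$ for the binary entropy, $[u]_+:=\max\{u,0\}$, and $D(\alpha\|\beta):=\Tr\alpha(\log\alpha-\log\beta)$.

\subsection{Codes and hash functions}
A code is a linear subspace $C\subset\FF_2^n$.
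A linear hash function with kernel $C$ is identified with the map $a\mapsto a+C$.
Recall that
\begin{equation}
\frac1{|C|}\sum_{c\in C}(-1)^{c\cdot x}=1[x\in C^\perp].
\label{char}
\end{equation}
We consider a pair $C_2\subset C_1$, where $C_1$ serves for error correction and $C_2$ for hashing.
The pair is drawn at random from a family, independently of everything else, and is made public.
The symbols $\Pr$ and $\rE$ refer to this choice.

\begin{Dfn}[\cite{TH}]
A family $\{C_2\subset C_1\}$ with $\min\dim C_2=t$ is an {\it $\varepsilon$-almost dual universal$_2$ code pair family with minimum dimension $t$} if the set $N:=C_2^\perp\setminus C_1^\perp$ satisfies
\begin{equation}
\forall w\in\FF_2^n,\quad \Pr[w\in N]\le\delta:=\varepsilon2^{-t}.
\label{dual}
\end{equation}
\end{Dfn}

When $C_1$ is fixed, this is an $\varepsilon$-almost dual universal$_2$ subcode family of $C_1$.
When $C_1=\FF_2^n$, it is an $\varepsilon$-almost dual universal$_2$ family of hash functions.

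Every linear universal$_2$ family is $2$-almost dual universal$_2$, by the case $\varepsilon=1$ of the next proposition.
We do not use this fact below.
For completeness, we include the counting argument of \cite{TH}, compressed into one identity.

\begin{proposition}[{\cite[Theorem 1]{TH}}]
Suppose that a random code $C$ satisfies $\dim C\ge t$, and $\Pr[y\in C]\le\varepsilon2^{t-n}$ for all $y\ne0$.
Then $\Pr[x\in C^\perp]\le(1-2^{t-n}\varepsilon)2^{1-t}+\varepsilon-1$ for all $x\ne0$.
\end{proposition}
\begin{IEEEproof}
By (\ref{char}), $|C|(1+1[x\in C^\perp])=2|C\cap\{x\}^\perp|$.
Taking expectations gives $2^t(1+\Pr[x\in C^\perp])\le2+(2^n-2)\varepsilon2^{t-n}$, which is the claim.
\end{IEEEproof}

\subsection{Security criteria}
Alice's string $a\in\FF_2^n$ and Eve's system are described by a normalized state $\rho=\sum_a\proj a\otimes\rho_a$ on ${\cal H}_A\otimes{\cal H}_E$.
For a set $K\subset\FF_2^n$, let $\rho_K:=\sum_{a\in K}\rho_a$.
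The coset $a+C_1$ is public, and the key specifies which coset of $C_2$ inside it contains $a$.
Ideally, the key is uniform and independent of Eve, given the public coset.
Hence we compare
\[
\rho_{\rm real}:=\sum_{K\in\FF_2^n/C_2}\proj K\otimes\rho_K
\quad\text{with}\quad
\rho_{\rm ideal}:=\sum_{K\in\FF_2^n/C_2}\proj K\otimes\frac{|C_2|}{|C_1|}\rho_{K+C_1}.
\]
Fix a state $\sigma$ on ${\cal H}_E$ whose support contains those of all $\rho_a$.
For an operator $M$, put $M^\sigma:=(I\otimes\sigma)^{-1/4}M(I\otimes\sigma)^{-1/4}$, with the inverse taken on the support.
We define
\[
d_1:=\|\rho_{\rm real}-\rho_{\rm ideal}\|_1,\qquad
\chi:=D(\rho_{\rm real}\|\rho_{\rm ideal}),\qquad
d_2:=\|\rho_{\rm real}^\sigma-\rho_{\rm ideal}^\sigma\|_2^2,
\]
and the collision entropy $H_2:=-\log\|\rho^\sigma\|_2^2$.
For $C_1=\FF_2^n$, $d_1$ and $d_2$ are Renner's distances from uniform \cite{Renner} for the hash value.

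\subsection{Communication models}
Suppose that Alice sends $\ket a$ to Bob through a channel on $n$ qubits, and that Eve holds its whole environment.
Let $X^z\ket a=\ket{a+z}$ and $Z^x\ket a=(-1)^{a\cdot x}\ket a$.
Since the Pauli operators form a basis, the isometry describing the channel can be expanded as
\begin{equation}
J=\sum_{x,z\in\FF_2^n}X^zZ^x\otimes\ket{\varphi_{x,z}},
\qquad\text{and we put}\quad P(x):=\sum_z\|\varphi_{x,z}\|^2.
\label{J}
\end{equation}
The vectors $\varphi_{x,z}\in{\cal H}_E$ need not be orthogonal.
The numbers $\|\varphi_{x,z}\|^2$ are the error probabilities of the twirled channel, so $P$ is the {\it phase error distribution} used in \cite{TH}.
We denote by $\hat P(k)$ the probability under $P$ that the Hamming weight $|x|$ equals $k$.
The following two models are those of \cite{TH}.

\begin{itemize}
\item {\bf BB84 protocol}:
The sifted key $a$ is uniform on $\FF_2^n$.
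Alice picks $R\in C_1$ uniformly, announces $v=a+R$, and keeps $R+C_2$ as the secret key.
Given $a+C_1$, the announcement $v$ is a uniform element of this coset, independent of $a$ and of Eve.
Given $v$, the key is a relabeling of $a+C_2$.
\item {\bf Wire-tap channel}:
Alice encodes a uniform message $K\in C_1/C_2$ as a uniform element $a\in K$.
Thus $a$ is uniform on $C_1$.
\end{itemize}
In both models, therefore, $\chi$ is the Holevo information of Eve's whole view about the secret, and $d_1$ is the trace norm distance between their joint state and the product of its marginals.

\subsection{Main theorem}
We use the function $\eta_l(u):=h(\min\{u,1/2\})+lu$, which is concave and nondecreasing for $u\ge0$, and Gallager's reliability function \cite{Gal} in the form
\[
E(1-S,p):=\max_{0\le s\le1}e_s(S,p),\qquad
e_s(S,p):=sS-(1+s)\log\left[p^{\frac1{1+s}}+(1-p)^{\frac1{1+s}}\right].
\]

\begin{Thm}\label{main}
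Let $\{C_2\subset C_1\}$ be an $\varepsilon$-almost dual universal$_2$ code pair family with minimum dimension $t=nS$, and let $\dim C_1-\dim C_2\le l$ for every pair.
\begin{enumerate}
\item For any $\rho$ and $\sigma$ as above,
\begin{equation}
\rE\left[2^{t-\dim C_2}d_2\right]\le\varepsilon2^{-H_2},\qquad
\rE\,d_1\le\sqrt\varepsilon\,2^{(n-t-H_2)/2}.
\label{lhl}
\end{equation}
In particular, $\rE\,d_2\le\varepsilon2^{-H_2}$ if $\dim C_2$ is constant.
\item For the BB84 protocol over an arbitrary $n$-qubit channel,
\begin{equation}
\rE\,d_1\le(1+\sqrt2)\sqrt\Gamma,\qquad \rE\,\chi\le\eta_l(\Gamma),
\label{bounds}
\end{equation}
where
\[
\Gamma=\max\{\varepsilon,1\}\sum_{k=0}^n\hat P(k)\,2^{-n[S-h(\min\{k/n,1/2\})]_+}.
\]
\item For the wire-tap model over a Pauli channel whose phase errors are i.i.d.\ with probability $p_{\rm ph}$, the inequalities (\ref{bounds}) hold with
\[
\Gamma=\max\{\varepsilon,1\}\,2^{-nE(1-S,\,p_{\rm ph})}.
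\]
\end{enumerate}
\end{Thm}

Item 1 with $C_1=\FF_2^n$ is the hashing lemma \cite[Lemma 3]{TH} together with its consequence for $d_1$; see also \cite[Lemma 7]{HT16}.
The weight $2^{t-\dim C_2}$ is discussed in Remark \ref{rem:dim}.
Items 2 and 3 are the bounds of Sections VI and VII-A of \cite{TH}, where the constant is $2\sqrt2$ and the former is derived for $\varepsilon\ge1$.
As in \cite{TH}, the estimation of $\hat P$ from sample bits is a separate matter, which we do not treat.

\section{Privacy amplification as a pinching}\label{s3}

Let $\ket{\tilde x}:=2^{-n/2}\sum_a(-1)^{a\cdot x}\ket a$ be the phase basis of ${\cal H}_A$.
We put $\Pi_x:=\proj{\tilde x}\otimes I$, and $\Pi_U:=\sum_{x\in U}\Pi_x$ for a set $U$.
On ${\cal H}_A\otimes{\cal H}_E$, the shift by $c$ is $X^c=\sum_x(-1)^{c\cdot x}\Pi_x$.
Hence, by (\ref{char}), the average over the shifts in $C_i$ is
\begin{equation}
T_i(M):=\frac1{|C_i|}\sum_{c\in C_i}X^cMX^c
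=\sum_{x+y\in C_i^\perp}\Pi_xM\Pi_y\qquad(i=1,2).
\label{pinch}
\end{equation}
That is, $T_i$ is the pinching onto the cosets of $C_i^\perp$.

In the bit basis, on the other hand, $T_i(\rho)=\sum_a\proj a\otimes\rho_{a+C_i}/|C_i|$.
So $T_2(\rho)$ and $T_1(\rho)$ are obtained from $\rho_{\rm real}$ and $\rho_{\rm ideal}$ by dividing each block by $|C_2|$ and repeating it $|C_2|$ times.
It follows that
\begin{equation}
d_1=\|T_2(\rho)-T_1(\rho)\|_1,\qquad
\chi=D(T_2(\rho)\|T_1(\rho)),\qquad
\frac{d_2}{|C_2|}=\|T_2(\rho^\sigma)-T_1(\rho^\sigma)\|_2^2.
\label{criteria}
\end{equation}

\begin{IEEEproof}[Proof of Item 1 of Theorem \ref{main}]
By (\ref{pinch}), $T_2-T_1$ keeps exactly the blocks $(x,y)$ with $x+y\in N$.
Thus
\[
\rE\,\frac{d_2}{|C_2|}=\sum_{x,y}\Pr[x+y\in N]\,\|\Pi_x\rho^\sigma\Pi_y\|_2^2\le\delta\|\rho^\sigma\|_2^2=\varepsilon2^{-t-H_2}.
\]
This is the first inequality.
H\"older's inequality gives $\|M\|_1\le\|(I\otimes\sigma)^{1/4}\|_4^2\,\|M^\sigma\|_2=2^{n/2}\|M^\sigma\|_2$ for $M=T_2(\rho)-T_1(\rho)$.
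Hence $(\rE\,d_1)^2\le\rE\,d_1^2\le\varepsilon2^{n-t-H_2}$.
\end{IEEEproof}

\begin{rem}\label{rem:dim}
Lemma 3 of \cite{TH} is printed without the weight $2^{t-\dim C_2}$, but its proof takes all codes to have the same size.
If the dimension varies, the unweighted inequality can fail.
Let $1\le t\le n-4$ and $C_1=\FF_2^n$.
Let $C_2$ be a fixed hyperplane $L$ with probability $2^{-t}$, and a uniformly random $t$-dimensional code otherwise.
Then (\ref{dual}) holds with $\varepsilon=2$.
If $a$ is uniform on $L$ and ${\cal H}_E$ is trivial, then $H_2=n-1$, and $d_2=1/2$ when $C_2=L$.
So $\rE\,d_2\ge2^{-t-1}>\varepsilon2^{-H_2}$.
The security bound on $d_1$ in (\ref{lhl}) needs no weight.
\end{rem}

\section{Comparison of the two pinchings}\label{s4}

In this section, $\omega$ is any state on ${\cal H}_A\otimes{\cal H}_E$ with the same diagonal blocks as $\rho$, and $P$ is its distribution in the phase basis:
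\begin{equation}
\bra a\omega\ket a=\rho_a,\qquad P(x)=\Tr\Pi_x\omega.
\label{omega}
\end{equation}
In Section \ref{s5} we choose $\omega$ so that $P$ is the distribution in (\ref{J}).
The letter $U$ always denotes a coset of $C_1^\perp$, and $W$ a coset of $C_2^\perp$.
Each $W$ is a union of at most $2^l$ cosets $U$.

\begin{Lmm}\label{core}
Fix a pair $C_2\subset C_1$, and select one $U$ inside each $W$.
Let $G$ be the union of the selected cosets, and let $p:=1-P(G)$.
Then
\[
d_1\le(1+\sqrt2)\sqrt p,\qquad \chi\le h(p)+lp.
\]
\end{Lmm}

\begin{IEEEproof}
By (\ref{pinch}), we have
\[
\alpha:=T_2(\omega)=\sum_W\Pi_W\omega\Pi_W,\qquad
\beta:=T_1(\omega)=\sum_U\Pi_U\omega\Pi_U.
\]
Measuring ${\cal H}_A$ in the bit basis maps $\omega$ to $\rho$ and commutes with the shifts, so it maps $\alpha,\beta$ to $T_2(\rho),T_1(\rho)$.
Hence (\ref{criteria}) gives $d_1\le\|\alpha-\beta\|_1$ and $\chi\le D(\alpha\|\beta)$.

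First we bound the trace distance.
Let $\Pi:=\Pi_G$.
Since each $W\cap G$ is a single $U$, we have $\Pi\alpha\Pi=\sum_{U\subset G}\Pi_U\omega\Pi_U$.
Thus $\Tr\Pi\alpha=1-p$, and $\beta-\Pi\alpha\Pi$ is positive semidefinite with trace $p$.
Now write
\[
\alpha-\beta=(I-\Pi)\alpha+\Pi\alpha(I-\Pi)-(\beta-\Pi\alpha\Pi).
\]
For projections $F,F'$, the Cauchy-Schwarz inequality gives $\|F\alpha F'\|_1\le\|F\alpha^{1/2}\|_2\|\alpha^{1/2}F'\|_2=\sqrt{\Tr F\alpha\;\Tr F'\alpha}$.
Therefore
\[
\|\alpha-\beta\|_1\le\sqrt p+\sqrt{p(1-p)}+p\le(1+\sqrt2)\sqrt p,
\]
where we used $\sqrt{1-p}+\sqrt p\le\sqrt2$.

Next we bound the relative entropy.
Take any weights $q_U>0$ such that $\sum_{U\subset W}q_U\le1$ for every $W$.
For any vector $\xi$, the Cauchy-Schwarz inequality gives
$\|\sum_{U\subset W}\omega^{1/2}\Pi_U\xi\|^2\le\sum_{U\subset W}q_U^{-1}\|\omega^{1/2}\Pi_U\xi\|^2$.
Summing over $W$, we obtain
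\begin{equation}
\alpha\le\beta':=\sum_Uq_U^{-1}\,\Pi_U\omega\Pi_U.
\label{weighted}
\end{equation}
Since the logarithm is operator monotone, $\Tr\alpha\log\alpha\le\Tr\alpha\log\beta'$.
(For singular matrices, add $\kappa I$ to both sides of (\ref{weighted}) and let $\kappa\downarrow0$.)
The matrix $\beta'$ is $\beta$ with its diagonal blocks rescaled, so $\log\beta'=\log\beta-\sum_U(\log q_U)\Pi_U$ on their common support, which contains that of $\alpha$.
As $\Tr\Pi_U\alpha=P(U)$, we conclude that
\begin{equation}
\chi\le D(\alpha\|\beta)\le\sum_UP(U)\log\frac1{q_U}.
\label{cross}
\end{equation}
For $0<\lambda<1$, take $q_U=1-\lambda$ if $U$ is selected, and $q_U=\lambda2^{-l}$ otherwise.
The right hand side becomes $-(1-p)\log(1-\lambda)-p\log\lambda+lp$, which tends to $h(p)+lp$ as $\lambda\to p$.
\end{IEEEproof}

Dual universality enters only when we average over the family.

\begin{Lmm}\label{average}
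Fix a linear order on $\FF_2^n$, and let $g(x)$ be the number of vectors preceding $x$.
Under Condition (\ref{dual}), the inequalities (\ref{bounds}) hold for every $\Gamma\ge\Gamma_0$, where
\begin{equation}
\Gamma_0:=\sum_xP(x)\min\{1,\delta g(x)\}.
\label{gamma0}
\end{equation}
\end{Lmm}

\begin{IEEEproof}
In each $W$, select the $U$ that contains the first element of $W$.
If $x\notin G$, the first element $y$ of $x+C_2^\perp$ precedes $x$ and satisfies $x+y\in N$.
The union bound gives $\Pr[x\notin G]\le\min\{1,\delta g(x)\}$, and thus $\rE\,p\le\Gamma_0$.
The claim follows from Lemma \ref{core} and Jensen's inequality, because $h(p)+lp\le\eta_l(p)$ and both $\sqrt{\cdot}$ and $\eta_l$ are concave and nondecreasing.
\end{IEEEproof}

\section{Quantum key distribution}\label{s5}

It remains to choose the state $\omega$ and the order.

\begin{IEEEproof}[Proof of Item 2 of Theorem \ref{main}]
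With the vectors in (\ref{J}), define
\[
\ket{\Psi_z}:=\sum_x\ket{\tilde x}\otimes\ket{\varphi_{x,z}},\qquad
\omega:=\sum_z\proj{\Psi_z}.
\]
Put $\ket{\psi_{a,z}}:=\sum_x(-1)^{a\cdot x}\ket{\varphi_{x,z}}$.
Then $J\ket a=\sum_z\ket{a+z}\otimes\ket{\psi_{a,z}}$ and $\langle a\ket{\Psi_z}=2^{-n/2}\ket{\psi_{a,z}}$.
Tracing out Bob's system, we find
\begin{equation}
\rho_a=2^{-n}\sum_z\proj{\psi_{a,z}}=\bra a\omega\ket a.
\label{eve}
\end{equation}
Also, $\Tr\Pi_x\omega=\sum_z\|\varphi_{x,z}\|^2$.
So (\ref{omega}) holds with $P$ the phase error distribution.

Order $\FF_2^n$ by increasing Hamming weight, breaking ties arbitrarily.
For $|x|=k$, the standard bound on a Hamming ball gives $g(x)\le\sum_{i\le k}\binom ni\le2^{nh(\min\{k/n,1/2\})}$.
Since $\delta=\varepsilon2^{-nS}$,
\[
\min\{1,\delta g(x)\}\le\max\{\varepsilon,1\}\,2^{-n[S-h(\min\{k/n,1/2\})]_+},
\]
and Lemma \ref{average} applies.
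\end{IEEEproof}

\section{Quantum wire-tap channel}\label{s6}

\subsection{Exponential evaluation}

\begin{IEEEproof}[Proof of Item 3 of Theorem \ref{main}]
For a Pauli channel we may take $\ket{\varphi_{x,z}}=\|\varphi_{x,z}\|\,\ket{x,z}$, with $\{\ket{x,z}\}$ an orthonormal basis of ${\cal H}_E$.
First let $a$ be uniform on $\FF_2^n$.
By (\ref{eve}), $\rho_{a+b}=Y_b\rho_aY_b^\dagger$ for the unitary $Y_b\ket{x,z}:=(-1)^{b\cdot x}\ket{x,z}$.
The quantities $d_1$ and $\chi$ are the averages of their values conditioned on the coset $a+C_1$, and this symmetry shows that all cosets give the same values.
The coset $C_1$ itself gives the wire-tap model.
Hence, for each code pair, the two models have the same $d_1$ and $\chi$, and we may use Lemma \ref{average} with the state $\omega$ of Section \ref{s5}.

This time, order $\FF_2^n$ by decreasing $P$.
For $0\le s\le1$ and $P(x)>0$, we have $g(x)\le\sum_y(P(y)/P(x))^{1/(1+s)}$.
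Since $\min\{1,u\}\le u^s$,
\begin{equation}
\Gamma_0\le\delta^s\Bigl(\sum_xP(x)^{\frac1{1+s}}\Bigr)^{1+s}=\varepsilon^s2^{-ne_s(S,\,p_{\rm ph})}.
\label{gallager}
\end{equation}
We finish by using $\varepsilon^s\le\max\{\varepsilon,1\}$ and optimizing $s$.
\end{IEEEproof}

The proof of Theorem \ref{main} is now complete.

\begin{rem}\label{rem:pauli}
For a Pauli channel, the computation in Lemma \ref{core} can be carried out on ${\cal H}_E$ alone.
Take $\Pi_x=\sum_z\proj{x,z}$ and $\omega=\sum_z\proj{\psi_{0,z}}$, and replace $X^c$ by $Y_c$ in (\ref{pinch}).
Then $\alpha$ is Eve's state for the message $C_2$, and $\beta$ is her average state.
By the above symmetry, $d_1=\|\alpha-\beta\|_1$ and $\chi=D(\alpha\|\beta)$.
Thus the monotonicity under measurement serves only to include general channels, for which \cite{TH} uses twirling.
\end{rem}

\subsection{Another choice of the weights}
The bound $\eta_l(\Gamma)$ of Item 3 contains the message length $l$ as a factor.
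A different choice of the weights in (\ref{cross}) removes this factor, and needs neither the order nor the set $G$.

\begin{Crl}\label{nofactor}
In the setting of Item 3 of Theorem \ref{main}, let $0<p_{\rm ph}<1$ and $0<s\le1$.
Then
\[
\rE\,\chi\le\frac{\varepsilon^s}{s\ln2}\,2^{-ne_s(S,\,p_{\rm ph})}.
\]
\end{Crl}

\begin{IEEEproof}
Let $Q$ be the distribution proportional to $P^{1/(1+s)}$, and take $q_U=Q(U)/Q(W)$ for $U\subset W$.
For $x\in U$ we have $W\setminus U=x+N$, so $1/q_U\le1+Q(x+N)/Q(x)$.
By (\ref{dual}), $\rE\,Q(x+N)\le\delta$.
Hence (\ref{cross}), Jensen's inequality, and $s\ln(1+u)\le\ln(1+u^s)\le u^s$ give
\[
\rE\,\chi\le\sum_xP(x)\log\Bigl(1+\frac{\delta}{Q(x)}\Bigr)
\le\frac{\delta^s}{s\ln2}\sum_xP(x)Q(x)^{-s}.
\]
The last sum equals $(\sum_xP(x)^{1/(1+s)})^{1+s}$, which is evaluated in (\ref{gallager}).
\end{IEEEproof}

\section{Relation with existing results}\label{s7}

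\subsection{Comparison with existing proofs}
Item 1 rests on the same second moment as the theorem of Fehr and Schaffner \cite{FS08}, and we claim no new idea for it.
Reading it off from the matrix blocks saves the passage through $\delta$-biased random variables and matrix-valued convolutions.
It also shows that the bound holds for code pair families, which \cite{TH} treats only by phase error correction.

The main simplification concerns Items 2 and 3.
Their closest predecessor is Hayashi's analysis \cite{H07}, which already uses Condition (\ref{dual}) with $\varepsilon=1$ and a fixed $C_1$.
Here, the reduction to Pauli channels, the CSS code, and the security inequalities of \cite{H06,H07} are all replaced by (\ref{pinch}), (\ref{eve}) and Lemma \ref{core}.
The two coding theorems of \cite{TH} become two choices of the order in Lemma \ref{average}.

The complementarity argument of Koashi \cite{Koashi}, in the form developed by Tsurumaru \cite{T20}, also dispenses with Pauli channels.
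It purifies the state, inserts a virtual syndrome measurement and a phase correction, and checks that these leave the key unchanged.
It then converts their failure probability into a bound on the trace distance, with the constant $2\sqrt2$.
The Holevo information requires a further argument.
The exact dualities of \cite{Renes,T22} are more general than Lemma \ref{core}, since they allow quantum side information in the decoder, but they rely on the duality of the min- and max-entropies.
Finally, one can apply smoothing to Item 1.
The bounds obtained in that way and recorded in \cite[Section VII-C]{TH} lose a polynomial factor in the trace distance and half of the exponent in the Holevo information.

\subsection{Origin of the ingredients}
The individual tools are known, and our contribution is to apply them directly to the two pinchings.
Expanding Eve's states in the Fourier basis and grouping the terms by the cosets of a dual code, with no virtual error correction, goes back to Biham et al.\ \cite{BBBMR}; see also \cite{BLM}.
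Those works first symmetrize the attack.
Coles et al.\ \cite{CCYZ} derived uncertainty relations from pinchings and the monotonicity of the relative entropy.

Inequality (\ref{weighted}) is the weighted form, given by Winter \cite{Winter25}, of Hayashi's pinching inequality \cite{H02}.
The weights chosen in Lemma \ref{core} are those of a usual proof of Fano's inequality.
The estimate of $\alpha-\Pi\alpha\Pi$ is that of the gentle measurement lemma \cite{Winter99,ON07}.

The number $p$ equals the failure probability of a syndrome decoder for $C_2^\perp/C_1^\perp$, which explains why our bounds have the same form as those of \cite{TH}.
Accordingly, (\ref{gamma0}) is a random coding union bound \cite{PPV}, and (\ref{gallager}) is Gallager's estimate \cite{Gal} in the form used by Ar{\i}kan for guessing \cite{Arikan}.

\section{Conclusion}
We have proved the security bounds of Tsurumaru and Hayashi for $\varepsilon$-almost dual universal$_2$ code pair families by regarding the actual and the ideal states as two pinchings of one matrix.
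The hashing lemma, the BB84 bound for a given phase error distribution, and the exponential bound for Pauli channels with i.i.d.\ phase errors all follow from this description.
As byproducts, we have reduced the constant in the trace distance bounds and, for those Pauli channels, obtained a bound on the Holevo information without the factor of the message length.

\end{document}
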